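# Partially Personalized Federated Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishchenko, Islamov, Gorbunov and Horváth reduced partially personalized Federated Learning to a stochastic cocoercive equation $F(\theta)=0$. For overpersonalized problems, they bounded the squared residual after $R$ rounds by $O(L^2D^2/R)$. Under the same assumptions, we obtain $6L^2D^2/R^2$ at the last iterate of a single-loop method with a constant stepsize and one stateless client per round. The $1/R^2$ rate survives inexact fine-tuning and asynchronous replies. Without overpersonalization, the method needs $O(LD/\varepsilon+\sigma^2/\varepsilon^2)$ clients to reach residual $\varepsilon$, where $\sigma^2$ is the variance at the solution. This removes both the squared logarithm and the uniform variance assumption from the best earlier bound we know for such equations. If the fine-tuned losses are continuous and $b$ clients take part in each round, a second method attains $O(L^2D^2/R^4+L^2D^2/(bR)^2+\sigma^2/(bR))$. We prove a matching lower bound.

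## 1 Introduction

Clients in Federated Learning (FL) rarely hold data that one model can fit, and they rarely hold enough data to train alone. Partial personalization addresses both difficulties by dividing the model into a shared block $\theta$ and a private block $w_m$ for each client $m$:

$$\text{find }\theta^*,w_1^*,w_2^*,\dots\ \text{ such that }\ f_m(\theta^*,w_m^*)\approx\min_{\theta,w}f_m(\theta,w)\ \text{ for all }m.$$

Mishchenko et al. [1] showed that when the private block is rich enough, $\theta$ can be learned at the speed of gradient descent, however much the clients differ. This paper determines how fast it can be learned.

### 1.1 Motivation and formulation

A client that receives $\theta\in\mathbb R^d$ fine-tunes its private block and differentiates its loss in the shared block. This defines

$$w_m^*(\theta)\in\arg\min_w f_m(\theta,w),\qquad F_m(\theta)=\nabla_1f_m(\theta,w_m^*(\theta)),\qquad F(\theta)=\mathbb E_m[F_m(\theta)].$$

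The server looks for a zero $\theta^*$ of $F$. The problem is *overpersonalized* if some $\theta^*$ lets every client reach the global minimum of its loss. In that case $F_m(\theta^*)=0$ for all $m$.

The method of [1], Fine-tuning Followed by Global Gradient (FFGG), samples a batch $C^r$ and sets $\theta^{r+1}=\theta^r-\frac{\gamma}{|C^r|}\sum_{m\in C^r}F_m(\theta^r)$. For overpersonalized problems with $\frac1L$-cocoercive $F_m$ and $\gamma\le 1/L$, Theorem 1 of [1] states that

$$\min_{r<R}\mathbb E\|F(\theta^r)\|^2\le\frac{LD^2}{\gamma R},\qquad\text{where }D\ge\|\theta^0-\theta^*\|.\tag{1}$$

### 1.2 Our objective

We want the best possible replacement for (1), subject to the following requirements.

1. Clients are stateless, and each may appear only once.
2. The dissimilarity $\mathbb E_m\|F_m(\theta)-F(\theta)\|^2$ is not assumed to be bounded in $\theta$. It is unbounded already for least squares.
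3. The bounds contain no logarithmic factors and do not depend on the size of the population.
4. The guarantees degrade gradually when overpersonalization fails.

A sharper analysis of the FFGG iterates cannot achieve this.

**Proposition 1.** *For every $R\ge1$ and $\gamma\in(0,1/L]$, there is an overpersonalized problem with two $\frac1L$-cocoercive clients on which FFGG with one client per round has $\min_{r\le R}\mathbb E\|F(\theta^r)\|^2\ge L^2D^2/(128R)$.*

*Proof.* Put $\eta=\gamma L$, $p=\min\{\frac12,\frac1{4\eta R}\}$ and $\omega=\eta(1-p)$. For $\theta=(x,y)$, take two equally likely losses

$$f_\pm(\theta,w)=\tfrac L2\big(\sqrt{1-p}\,x\pm\sqrt p\,y\big)^2+\tfrac12w^2,$$

and start from $(D,D)/\sqrt2$. Then $F(\theta)=L((1-p)x,\,py)$. The second moments $X_r,Y_r$ of the two coordinates of $\theta^r$ obey

$$X_{r+1}=(1-\omega)^2X_r+\omega\eta p\,Y_r,\qquad Y_{r+1}\ge(1-\eta p)^2Y_r.$$

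Hence $Y_r\ge(1-2\eta pR)D^2/2\ge D^2/4$ for $r\le R$. Since $(1-\omega)^2+2\omega\ge1$, induction gives $X_r\ge\eta pD^2/8$. If $p=\frac12$, the second coordinate contributes at least $L^2D^2/16$ to $\mathbb E\|F(\theta^r)\|^2$. Otherwise $\eta p=1/(4R)$, and the first contributes at least $L^2D^2/(128R)$. ∎

Our methods ask each sampled client to fine-tune at two values of $\theta$. The client still uploads one vector and stores nothing between rounds.

### 1.3 Related work

**Partial personalization.** The formulation, the assumptions, and the inexact and asynchronous settings come from [1]. Pillutla et al. [2] and Chen et al. [3] analyze partial personalization for nonconvex losses, with clients that retain their private parameters.

**Stochastic monotone equations.** Halpern's iteration [4] gives squared residual $O(L^2D^2/R^2)$ for deterministic cocoercive operators [5, 6]. Variance-reduced versions reach residual $\varepsilon$ with $O(\varepsilon^{-3})$ samples [7], or with a number of samples that grows with the size of a finite population [8]. Methods that are optimal up to logarithms appear in [9–12].

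The closest result is that of Yoon and Loizou [10, Section 2.2]. For operators that are cocoercive in expectation and have variance at most $\bar\sigma^2$ everywhere, they obtain complexity

$$O\Big(\frac{LD}{\varepsilon}+\frac{\bar\sigma^2}{\varepsilon^2}\log^2\frac{LD}{\varepsilon}\Big).$$

They name the removal of logarithms and of the fixed horizon as open directions. Theorem 1 removes both for this class, using two evaluations per sample. The table lists bounds on $\mathbb E\|F\|^2$ after $n$ samples, up to constants. Here $\sigma^2\le\bar\sigma^2$ is the variance at the solution only.

| Method | Operator class | Bound |
|---|---|---|
| FFGG [1] | cocoercive, $\sigma=0$ | $L^2D^2/n$ |
| VRAF [11] | monotone, mean-square Lipschitz | $(L^2D^2+\bar\sigma^2)/n$ |
| RAIN [9], RRSEG [11] | monotone, Lipschitz | $L^2D^2/n^2+\bar\sigma^2\log^3n/n$ |
| S-Dual-OHM [10] | cocoercive in expectation | $L^2D^2/n^2+\bar\sigma^2\log^2n/n$ |
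| **Theorem 1** | cocoercive in expectation | $L^2D^2/n^2+\sigma^2/n$ |

The second and third rows cover larger classes than ours. Lee and Kim [11, Theorem 5.1] show that the rate in the last row is impossible on those classes.

**Variance reduction and averaging.** Algorithm 1 is Halpern's iteration driven by the ROOT-SGD estimator [13], which belongs to the SARAH/STORM family [14, 15]. Anchoring has been combined with STORM before [11, 16]. The stepsize in [11] decays, and its $L^2D^2/n$ term is tight for that method. Querying at a running average appears in [17], and together with STORM in [18]. Our new ingredient is Lemma 1, which bounds the total noise of the estimator by the progress of the method and so allows a constant stepsize.

**Small gradients in convex optimization.** Recursive regularization is due to Allen-Zhu [19]. Foster et al. [20] made it optimal up to logarithms for stochastic problems, and Lan et al. [21] removed the logarithms for deterministic ones. Woodworth and Srebro [22] found the optimal minibatch rate for function values under interpolation. Gupta and Li [23] apply recursive regularization under state-dependent noise, again losing logarithmic factors. For gradient fields, these techniques already indicate the exponents in Theorem 4; our contribution there is the exact order. To get it, we use an SVRG control variate [24] within each stage and carry the estimation error into the next stage's equation.

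## 2 Theory

**Notation.** In each round, $b$ clients are drawn independently from a fixed distribution, independently of the past. We write $\mathbb E_m$ for the mean over this distribution and $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Each $f_m$ is differentiable in $\theta$, and the minimizers $w_m^*(\theta)$ exist. Define

$$\rho(x,y)=\big(\mathbb E_m\|F_m(x)-F_m(y)\|^2\big)^{1/2},\qquad q(x,y)=\langle F(x)-F(y),x-y\rangle.$$

**Assumption 1.** For all $m,x,y$, we have $\|F_m(x)-F_m(y)\|^2\le L\langle F_m(x)-F_m(y),x-y\rangle$.

Averaging over $m$ gives cocoercivity in expectation:

$$\rho(x,y)^2\le Lq(x,y),\qquad\text{and hence}\qquad\|F(x)-F(y)\|\le\rho(x,y)\le L\|x-y\|.\tag{2}$$

Theorems 1–3 use Assumption 1 only through (2). In particular, Theorem 1 applies to any random operator satisfying (2), whether or not it is a gradient.

**Assumption 2.** There is $\theta^*$ with $F(\theta^*)=0$, $\|\theta^0-\theta^*\|\le D$ and $\mathbb E_m\|F_m(\theta^*)\|^2\le\sigma^2$, where $D>0$ and $\sigma\ge0$.

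The assumptions behind (1) imply Assumptions 1–2 with $\sigma=0$. All remaining proofs are in the appendices.

### 2.1 An algorithm with a $1/R^2$ rate

> **Algorithm 1 (Anchored FFGG).** Input: $\theta^0$ and a stepsize $\gamma$. Set $z^1=\theta^0$. For $r=1,2,\dots$:
>
> 1. Set $\theta^r=\frac{r-1}{r}\theta^{r-1}+\frac1rz^r$ and sample a batch $C^r$.
> 2. Each $m\in C^r$ fine-tunes at $\theta^r$ and at $\theta^{r-1}$, and returns $\Delta_m^r=rF_m(\theta^r)-(r-1)F_m(\theta^{r-1})$.
> 3. Set $z^{r+1}=z^r-\gamma\Delta^r$, where $\Delta^r=\frac1b\sum_{m\in C^r}\Delta_m^r$.

With $v^r=\frac1r\sum_{s\le r}\Delta^s$, the update takes Halpern's form $\theta^{r+1}=\frac1{r+1}\theta^0+\frac r{r+1}(\theta^r-\gamma v^r)$. If the $F_m$ are affine, then $\Delta_m^r=F_m(z^r)$, and the method is FFGG with Polyak–Ruppert averaging [25].

**Theorem 1.** *Let Assumptions 1–2 hold and $0<\gamma\le1/L$. For every $R\ge1$, Algorithm 1 satisfies*

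$$\big(\mathbb E\|F(\theta^R)\|^2\big)^{1/2}\le\frac{(1+\sqrt2)D}{\gamma R}+\frac{4\sigma}{\sqrt{bR}}.$$

*If $\sigma=0$, then*

$$\mathbb E\|F(\theta^R)\|^2\le\frac{6D^2}{\gamma^2R^2}\qquad\text{and}\qquad\mathbb E\,\mathbb E_m\|F_m(\theta^R)\|^2\le\frac{LD^2}{\gamma R}.$$

The stepsize $\gamma=1/L$ requires no knowledge of $R$, $D$ or $\sigma$. The last inequality says that the right-hand side of (1) now bounds the residual of an individual new client, at every iterate.

In practice, fine-tuning is approximate. As in [1], logarithmically many local steps are enough.

**Theorem 2.** *Let Assumptions 1–2 hold with $\sigma=0$, and let $0<\gamma\le1/L$. Suppose that, for all $m$ and $\theta$:*

- *$f_m(\theta,\cdot)$ is $\mu_w$-strongly convex and $L_w$-smooth;*
- *$\nabla_1f_m(\theta,\cdot)$ is $L_w$-Lipschitz;*
- *$\|w_m^*(\theta)\|\le c_1\|\theta-\theta^*\|+c_0$.*

*Replace each fine-tuning in Algorithm 1 by $\tau$ gradient steps of size $1/L_w$ from $w=0$, where*

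$$\tau\ge\frac{2L_w}{\mu_w}\log\Big(2\gamma L_wR^{5/2}\big(2c_1+c_0/D\big)\Big).$$

*Then $\mathbb E\|F(\theta^R)\|^2\le10D^2/(\gamma R)^2$.*

### 2.2 Asynchronous training

The server need not wait for replies. Number the jobs in the order in which they are sent. Let $\mathcal P_r\subseteq\{1,\dots,r-1\}$ be the jobs still unanswered when job $r$ is prepared. The server sets

$$z^r=\theta^0-\gamma\sum_{s<r,\ s\notin\mathcal P_r}\Delta^s,\qquad\theta^r=\tfrac{r-1}r\theta^{r-1}+\tfrac1rz^r.$$

It then draws a fresh client $m_r$, which eventually returns $\Delta^r=\Delta^r_{m_r}$. The delays may depend on the data of the clients already drawn.

**Theorem 3.** *Let Assumptions 1–2 hold with $\sigma=0$. Suppose that $|\mathcal P_r|\le M$ for all $r$, and that each job lies in at most $\tau_{\max}$ of the sets $\mathcal P_r$. If $0<\gamma\le1/\big(L(1+\sqrt{M\tau_{\max}})\big)$, then for every $R\ge1$,*

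$$\mathbb E\|F(\theta^R)\|^2\le\frac{6D^2}{\gamma^2R^2}.$$

The asynchronous bound in [1] scales as $\sqrt{M\tau_{\max}}/R$. Theorem 3 gives the square of this factor.

### 2.3 Benefit of cooperation

For $\sigma=0$, neither (1) nor Theorem 1 improves with the batch size. To benefit from larger batches, we use the fact that $F_m$ comes from a loss.

**Assumption 3.** Each fine-tuned loss $h_m(\theta)=\min_wf_m(\theta,w)$ is continuous.

**Proposition 2.** *Under Assumptions 1 and 3, $h_m$ is convex and $L$-smooth, and $\nabla h_m=F_m$. Assumption 3 holds if $f_m$ is jointly convex. It also holds if $f_m$ is continuous and $w_m^*$ is locally bounded.*

This is a version of the classical envelope theorem. The two sufficient conditions cover all three examples in [1].

> **Algorithm 2 (Multistage FFGG).** Input: $\theta^0$, $L$, $b$ and an integer $K\ge0$. Set $u^0=0$. For $k=0,\dots,K$:
>
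> 1. Set $\kappa_k=4^{K-k}$, $\lambda_k=L/\kappa_k$, $T_k=\lceil\max\{48\sqrt{\kappa_k},\,2^{19}\kappa_k/b\}\rceil$ and $\beta_k=512/(\lambda_kT_k^2)$.
> 2. Let $H_m^0=0$, and $H_m^k=F_m(\theta^k)$ for $k\ge1$. Define
> $$G_m^k(x)=u^k+F_m(x)-H_m^k+\lambda_k(x-\theta^k).$$
> 3. Set $x_0=v_0=\theta^k$. For $t=1,\dots,T_k$, let $\alpha_t=2/(t+1)$ and compute
> $$y_t=(1-\alpha_t)x_{t-1}+\alpha_tv_{t-1},\qquad v_t=v_{t-1}-\beta_kt\,g_t,\qquad x_t=(1-\alpha_t)x_{t-1}+\alpha_tv_t,$$
> where $g_t$ is the mean of $G_m^k(y_t)$ over a fresh batch.
> 4. Set $\theta^{k+1}=x_{T_k}$. Let $u^{k+1}$ be the mean of $G_m^k(\theta^{k+1})$ over the $bT_k$ clients of $T_k$ further rounds.
>
> Output $\hat\theta=\theta^{K+1}$.

**Theorem 4.** *Let Assumptions 1–3 hold and $R,b\ge1$. Run Algorithm 2 with the largest $K$ for which it uses at most $R$ rounds, and return $\theta^0$ if there is no such $K$. Then, for an absolute constant $C$,*

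$$\mathbb E\|F(\hat\theta)\|^2\le C\Big(\frac{L^2D^2}{R^4}+\frac{L^2D^2}{b^2R^2}+\frac{\sigma^2}{bR}\Big).$$

The method needs neither $D$ nor $\sigma$. With a suitable $b$, it reaches residual $\varepsilon\le LD$ in $O(\sqrt{LD/\varepsilon})$ rounds while using $O(LD/\varepsilon+\sigma^2/\varepsilon^2)$ clients in total. On overpersonalized problems, cooperation gives a linear speedup until $b$ is of order $R$. The constant $C$ from our proof is very large, and we have not optimized it.

### 2.4 How fast can any method be?

Consider any randomized server with the following access. In each of $R$ rounds, it chooses at most $J$ points based on the past. It then learns $F_m$ at those points for each of $b$ fresh clients. Its output $\hat\theta$ is arbitrary. Algorithms 1 and 2 have $J=2$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix $L,D,\sigma,R,b,J$ and a sufficiently large dimension $d$. For every such server, some problem satisfying Assumptions 1–3 has*

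$$\mathbb E\|F(\hat\theta)\|^2\ge c\Big(\frac{L^2D^2}{R^4}+\frac{L^2D^2}{b^2R^2}+\min\Big\{\frac{\sigma^2}{bR},\,L^2D^2\Big\}\Big).$$

*If $\sigma=0$, the problem can be taken to be overpersonalized.*

Returning $\theta^0$ always achieves $L^2D^2$. Theorems 4 and 5 therefore determine the minimax rate up to an absolute constant, for all parameter values. For $b=1$, Theorem 1 gives the same upper bound without Assumption 3.

## 3 Conclusion

One additional fine-tuning per client improves the rate of [1] from $1/R$ to $1/R^2$ in the exact, inexact and asynchronous settings. With $b$ clients per round and continuous fine-tuned losses, the optimal rate for overpersonalized problems is $L^2D^2\big(R^{-4}+(bR)^{-2}\big)$.

Several questions remain. We do not know whether one evaluation per client can give the same rates for nonlinear operators. Our $R^{-4}$ lower bound does not cover clients that take adaptive local steps in $\theta$, although the other two terms hold even if clients reveal their entire losses. We have also not treated Byzantine clients.

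## A Deferred proofs

### A.1 Two lemmas on running averages

The mean operator of a batch satisfies (2) by Jensen's inequality, and its second moment at $\theta^*$ is at most $\sigma^2/b$. Treating a batch as one client, we may therefore prove Theorems 1 and 2 for $b=1$.

The following setting covers Theorems 1–3. Let $(\mathcal F_r)$ be a filtration. The client $m_r$ is $\mathcal F_r$-measurable and independent of $\mathcal F_{r-1}$. Let $z^r$ be any square-integrable, $\mathcal F_{r-1}$-measurable vectors, and put

$$\theta^r=\frac1r\sum_{s=1}^rz^s,\qquad U^r=rF_{m_r}(\theta^r)-(r-1)F_{m_r}(\theta^{r-1}).$$

In each application, square integrability follows by induction from (2) and Assumption 2. For a fixed $R$, define

$$P=\sum_{r=1}^R\mathbb E\langle U^r,z^r-\theta^*\rangle,\qquad Q=\sum_{r=1}^R\mathbb E\|U^r\|^2.$$

A single reply $U^r$ need not satisfy any cocoercivity inequality with respect to $z^r$. The first lemma shows that such an inequality holds after summing over the rounds.

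**Lemma 1.** *Under (2) and Assumption 2:*

1. $\big\|\sum_{r=1}^RU^r-RF(\theta^R)\big\|_{\mathbb E}\le\sqrt Q$;
2. $P\ge R\,\mathbb E\,q(\theta^R,\theta^*)\ge0$;
3. $\sqrt Q\le\sqrt{LP}+\sigma\sqrt R$.

*Proof.* The conditional means $\mathbb E[U^r\mid\mathcal F_{r-1}]=rF(\theta^r)-(r-1)F(\theta^{r-1})$ sum to $RF(\theta^R)$. Part 1 follows because martingale differences are orthogonal and each has second moment at most $\mathbb E\|U^r\|^2$.

For any vectors $a,a',c,c'$, expanding both sides shows that

$$\langle ra-(r-1)a',\,rc-(r-1)c'\rangle=r\langle a,c\rangle-(r-1)\langle a',c'\rangle+r(r-1)\langle a-a',c-c'\rangle.\tag{3}$$

Both of the following vectors have the form that appears in (3):

$$\begin{aligned}z^r-\theta^*&=r(\theta^r-\theta^*)-(r-1)(\theta^{r-1}-\theta^*),\\ U^r-F_{m_r}(\theta^*)&=r\big(F_{m_r}(\theta^r)-F_{m_r}(\theta^*)\big)-(r-1)\big(F_{m_r}(\theta^{r-1})-F_{m_r}(\theta^*)\big).\end{aligned}$$

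The client $m_r$ is independent of $(\theta^r,\theta^{r-1})$, and $F(\theta^*)=0$. Therefore (3) gives

$$\begin{aligned}\mathbb E\langle U^r,z^r-\theta^*\rangle&=\mathbb E\big[rq(\theta^r,\theta^*)-(r-1)q(\theta^{r-1},\theta^*)+r(r-1)q(\theta^r,\theta^{r-1})\big],\\ \mathbb E\|U^r-F_{m_r}(\theta^*)\|^2&=\mathbb E\big[r\rho(\theta^r,\theta^*)^2-(r-1)\rho(\theta^{r-1},\theta^*)^2+r(r-1)\rho(\theta^r,\theta^{r-1})^2\big].\end{aligned}$$

When we sum over $r$, the negative terms cancel:

$$\begin{aligned}P&=R\,\mathbb E\,q(\theta^R,\theta^*)+\sum_{r=1}^Rr(r-1)\,\mathbb E\,q(\theta^r,\theta^{r-1}),\\ \sum_{r=1}^R\mathbb E\|U^r-F_{m_r}(\theta^*)\|^2&=R\,\mathbb E\,\rho(\theta^R,\theta^*)^2+\sum_{r=1}^Rr(r-1)\,\mathbb E\,\rho(\theta^r,\theta^{r-1})^2.\end{aligned}$$

Since $q\ge0$, the first line proves part 2. Applying (2) term by term shows that the second line is at most $LP$. Part 3 now follows from Minkowski's inequality and $\sum_r\mathbb E\|F_{m_r}(\theta^*)\|^2\le R\sigma^2$. ∎

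To handle errors and delays, we use virtual iterates, as in [26] and [1]. Let

$$\hat z^r=\theta^0-\gamma\sum_{s<r}U^s,\qquad W=\|\hat z^{R+1}-\theta^*\|_{\mathbb E},\qquad B^2=\sum_{r=1}^R\mathbb E\|z^r-\hat z^r\|^2,\qquad S=\gamma\sqrt Q.$$

**Lemma 2.** *For every $\gamma>0$,*

$$W^2+2\gamma P\le D^2+S^2+2SB,\tag{4}$$

$$\gamma R\,\|F(\theta^R)\|_{\mathbb E}\le D+W+S.\tag{5}$$

*If $\sigma=0$, then also*

$$W^2+\Big(\frac2{\gamma L}-1\Big)S^2\le D^2+2SB.\tag{6}$$

*Proof.* Expanding the square gives

$$\|\hat z^{r+1}-\theta^*\|^2=\|\hat z^r-\theta^*\|^2-2\gamma\langle U^r,z^r-\theta^*\rangle+2\gamma\langle U^r,z^r-\hat z^r\rangle+\gamma^2\|U^r\|^2.$$

Take expectations, sum over $r\le R$, and apply Cauchy–Schwarz to the third term on the right. This proves (4). Next,

$$\gamma RF(\theta^R)=(\theta^0-\theta^*)-(\hat z^{R+1}-\theta^*)-\gamma\Big(\sum_{r\le R}U^r-RF(\theta^R)\Big),$$

so (5) follows from part 1 of Lemma 1. If $\sigma=0$, part 3 gives $\gamma P\ge S^2/(\gamma L)$, which turns (4) into (6). ∎

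### A.2 Proof of Theorem 1

In Algorithm 1 we have $z^r=\hat z^r$, so $B=0$. Put $p=\sqrt{\gamma P}$ and $s=\gamma\sigma\sqrt R$. Since $\gamma L\le1$, part 3 of Lemma 1 gives $S\le p+s$. Then (4) yields $W^2+2p^2\le D^2+(p+s)^2$, that is,

$$W^2+(p-s)^2\le D^2+2s^2.\tag{7}$$

Consequently,

$$W+S\le W+(p-s)+2s\le\sqrt{2D^2+4s^2}+2s\le\sqrt2D+4s.$$

Substituting into (5) proves the first bound. The second follows from $(1+\sqrt2)^2<6$.

For the third, let $\sigma=0$. Then (7) gives $\gamma P\le D^2$. By (2) and part 2 of Lemma 1,

$$\mathbb E\,\mathbb E_m\|F_m(\theta^R)\|^2=\mathbb E\,\rho(\theta^R,\theta^*)^2\le\frac{LP}R\le\frac{LD^2}{\gamma R}.\qquad∎$$

### A.3 Proof of Proposition 2

For any $x,v$ and $t\downarrow0$,

$$h_m(x+tv)\le f_m(x+tv,w_m^*(x))=h_m(x)+t\langle F_m(x),v\rangle+o(t).$$

By Assumption 1, $F_m$ is $L$-Lipschitz. Hence the continuous function

$$t\mapsto h_m(x+tv)-\int_0^t\langle F_m(x+sv),v\rangle\,ds$$

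has a nonpositive upper right Dini derivative everywhere, so it is nonincreasing. This gives $h_m(x+v)-h_m(x)\le\int_0^1\langle F_m(x+sv),v\rangle\,ds$. Traversing the segment backwards gives the reverse inequality. Thus $\nabla h_m=F_m$. This gradient is monotone and $L$-Lipschitz, so $h_m$ is convex and $L$-smooth.

If $f_m$ is jointly convex, then $h_m$ is a finite convex function and hence continuous. Now let $f_m$ be continuous and $w_m^*$ locally bounded. As an infimum of continuous functions, $h_m$ is upper semicontinuous. If $x_j\to x$, every subsequence has a further subsequence along which $w_m^*(x_j)$ converges to some $w$. Along it, $h_m(x_j)\to f_m(x,w)\ge h_m(x)$. So $h_m$ is also lower semicontinuous. ∎

## B Inexact fine-tuning: proof of Theorem 2

Put $\chi=\exp(-\mu_w\tau/(2L_w))$. The standard contraction of gradient descent [27] gives $\|w^\tau-w_m^*(\theta)\|\le\chi\|w_m^*(\theta)\|$ for the $\tau$-th local iterate $w^\tau$. Each computed value of $F_m(\theta)$ therefore has error at most $L_w\chi(c_1\|\theta-\theta^*\|+c_0)$. The same bound holds for a batch mean. Write the actual reply as $U^r+e^r$, so that $z^r-\hat z^r=-\gamma\sum_{s<r}e^s$.

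We show by induction that, for all $r\le R$,

$$\|z^r-\theta^*\|_{\mathbb E}\le2D,\qquad\|z^r-\hat z^r\|_{\mathbb E}\le\frac D{2\sqrt R}.\tag{8}$$

This is clear for $r=1$. Suppose that it holds up to some $r<R$. For $s\le r$, averaging gives $\|\theta^s-\theta^*\|_{\mathbb E}\le2D$, and so

$$\|e^s\|_{\mathbb E}\le(2s-1)L_w\chi(2c_1D+c_0).$$

By the choice of $\tau$,

$$\|z^{r+1}-\hat z^{r+1}\|_{\mathbb E}\le\gamma R^2L_w\chi(2c_1D+c_0)\le\frac D{2\sqrt R}.$$

Now apply (6) with horizon $r$. The induction hypothesis gives $B\le D/2$. Since $\gamma L\le1$,

$$W^2+(S-B)^2\le D^2+B^2\le\tfrac54D^2.\tag{9}$$

Hence $\|z^{r+1}-\theta^*\|_{\mathbb E}\le(\frac{\sqrt5}2+\frac12)D\le2D$, which completes the induction.

By (8), inequality (9) also holds with horizon $R$. It gives $W+S\le(\sqrt{5/2}+\frac12)D$. The theorem follows from (5), because $(\frac32+\sqrt{5/2})^2<10$. ∎

## C Asynchronous method: proof of Theorem 3

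Let $\mathcal F_{r-1}$ contain everything determined before $m_r$ is drawn, including $\mathcal P_r$ and the earlier clients. The setting of Appendix A.1 applies, and $z^r-\hat z^r=\gamma\sum_{s\in\mathcal P_r}U^s$. Along every sample path,

$$\sum_{r\le R}\|z^r-\hat z^r\|^2\le\gamma^2M\sum_{r\le R}\sum_{s\in\mathcal P_r}\|U^s\|^2\le\gamma^2M\tau_{\max}\sum_{s\le R}\|U^s\|^2.$$

Thus $B\le\sqrt{M\tau_{\max}}\,S$. The stepsize condition gives $\frac2{\gamma L}-1-2\sqrt{M\tau_{\max}}\ge1$, so (6) implies $W^2+S^2\le D^2$. By (5), $\gamma R\|F(\theta^R)\|_{\mathbb E}\le(1+\sqrt2)D$. ∎

## D Multistage method: proof of Theorem 4

**Preliminaries.** A convex $L$-smooth function $h_m$ satisfies [27, Theorem 2.1.5]

$$\tfrac1{2L}\|\nabla h_m(x)-\nabla h_m(y)\|^2\le h_m(x)-h_m(y)-\langle\nabla h_m(y),x-y\rangle\le\tfrac L2\|x-y\|^2.\tag{10}$$

Let $h(x)=\mathbb E_m[h_m(x)-h_m(\theta^*)]$, which is finite by (10) and Assumption 2. By Proposition 2 and the average of (10), $h$ is convex and $L$-smooth with gradient $F$.

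Condition on the start of stage $k$, and let $G^k=\mathbb E_mG_m^k$. Then $G^k=\nabla\varphi_k$, where $\varphi_k$ is $h+\frac{\lambda_k}2\|\cdot\|^2$ plus a linear function. Since $\lambda_k\le L$, the function $\varphi_k$ is $2L$-smooth. It is also strongly convex, so $G^k$ has a unique zero $\zeta^k$. Define

$$V_k(x,y)=\varphi_k(x)-\varphi_k(y)-\langle G^k(y),x-y\rangle,\qquad d_k(x,y)^2=\rho(x,y)^2+L\lambda_k\|x-y\|^2.$$

Each $d_k$ is a metric, and $d_{k+1}\le2d_k$. Averaging (10) gives

$$d_k(x,y)^2\le2LV_k(x,y).\tag{11}$$

We measure the error at the start of stage $k$ by

$$s_k^2=\mathbb E_m\|F_m(\zeta^k)-H_m^k\|^2,\qquad\varepsilon_k^2=\mathbb E\Big[\lambda_k^2\|\theta^k-\zeta^k\|^2+\frac{2^{19}s_k^2}{bT_k}\Big].$$

For $k\ge1$ we have $s_k=\rho(\theta^k,\zeta^k)$. Since $bT_k\ge2^{19}\kappa_k$, it follows that

$$\varepsilon_k\le\kappa_k^{-1/2}\|d_k(\theta^k,\zeta^k)\|_{\mathbb E}\qquad(k\ge1).\tag{12}$$

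**Lemma 3.** *For every $x$, we have $\|F(x)-F(\zeta^k)\|\le\|G^k(x)\|$ and $d_k(x,\zeta^k)\le\sqrt{\kappa_k}\,\|G^k(x)\|$.*

*Proof.* We have $G^k(x)=\big(F(x)-F(\zeta^k)\big)+\lambda_k(x-\zeta^k)$. The two summands have a nonnegative inner product, so each has norm at most $\|G^k(x)\|$. By (2),

$$d_k(x,\zeta^k)^2\le L\langle G^k(x),x-\zeta^k\rangle\le\frac L{\lambda_k}\|G^k(x)\|^2.\qquad∎$$

The next lemma is a variant of the minibatch acceleration bound of [22]. We include a proof because we need it without projections or a known radius.

**Lemma 4.** *For every $k$, we have $\|d_k(\theta^{k+1},\zeta^k)\|_{\mathbb E}\le\sqrt{\kappa_k}\,\varepsilon_k/16$.*

*Proof.* Condition on the start of the stage and drop the index $k$. The parameters satisfy

$$\beta\le\frac1{4L},\qquad\frac{4L\beta T}b=\frac{2^{11}\kappa}{bT}\le1.$$

Put $a_t=\beta t$ and $A_t=\beta t(t+1)/2$. Then $A_t=A_{t-1}+a_t$, $\alpha_t=a_t/A_t$ and $A_t\alpha_t^2\le2\beta$. Since $x_t-y_t=-\alpha_ta_tg_t$, smoothness gives

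$$A_t\varphi(x_t)\le A_t\varphi(y_t)-a_t^2\langle G(y_t),g_t\rangle+\tfrac12a_t^2\|g_t\|^2.$$

Add the expansion of $\frac12\|v_t-\zeta\|^2$, and take the expectation $\mathbb E_t$ over the current batch:

$$\mathbb E_t\big[A_t\varphi(x_t)+\tfrac12\|v_t-\zeta\|^2\big]\le A_t\varphi(y_t)+\tfrac12\|v_{t-1}-\zeta\|^2+a_t\langle G(y_t),\zeta-v_{t-1}\rangle+a_t^2\,\mathbb E_t\|g_t-G(y_t)\|^2.$$

We bound the last two terms. The identity $a_t(y_t-v_{t-1})=A_{t-1}(x_{t-1}-y_t)$ and convexity give

$$a_t\langle G(y_t),\zeta-v_{t-1}\rangle\le A_{t-1}\big(\varphi(x_{t-1})-\varphi(y_t)\big)+a_t\big(\varphi(\zeta)-\varphi(y_t)-V(\zeta,y_t)\big).$$

The only part of $G_m(y_t)$ that depends on $m$ is $F_m(y_t)-H_m$. By (11),

$$\mathbb E_t\|g_t-G(y_t)\|^2\le\frac{2s^2+2\rho(\zeta,y_t)^2}b\le\frac{2s^2+4LV(\zeta,y_t)}b.$$

Since $4La_t\le b$, the total coefficient of $V(\zeta,y_t)$ is nonpositive. The potential $\Phi_t=A_t(\varphi(x_t)-\varphi(\zeta))+\frac12\|v_t-\zeta\|^2$ therefore satisfies

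$$\mathbb E_t\Phi_t\le\Phi_{t-1}+\frac{2a_t^2s^2}b.$$

Sum over $t$, and use $A_T\ge\beta T^2/2$ and $\sum_ta_t^2\le\beta TA_T$. Since $V(x_T,\zeta)=\varphi(x_T)-\varphi(\zeta)$, inequality (11) gives

$$\mathbb E\,d(x_T,\zeta)^2\le\frac{2L\|x_0-\zeta\|^2}{\beta T^2}+\frac{4L\beta Ts^2}b=\frac\kappa{256}\Big(\lambda^2\|x_0-\zeta\|^2+\frac{2^{19}s^2}{bT}\Big).$$

Taking the full expectation proves the lemma. ∎

**From one stage to the next.** Fix $k<K$ and let $e^k=u^{k+1}-G^k(\theta^{k+1})$. Conditionally on everything before step 4, this is the centered mean of $bT_k$ independent vectors. Each has variance at most $(s_k+\rho(\theta^{k+1},\zeta^k))^2$. By Lemma 4,

$$\|e^k\|_{\mathbb E}\le\frac{\|s_k\|_{\mathbb E}+\sqrt{\kappa_k}\,\varepsilon_k/16}{\sqrt{bT_k}}\le2^{-19/2}\cdot\frac{17}{16}\varepsilon_k\le\frac{\varepsilon_k}{16}.$$

Lemma 4 also gives $\lambda_k\|\theta^{k+1}-\zeta^k\|_{\mathbb E}\le\varepsilon_k/16$. From the definitions,

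$$\begin{aligned}G^k(x)&=G^k(\theta^{k+1})+F(x)-F(\theta^{k+1})+\lambda_k(x-\theta^{k+1}),\\ G^{k+1}(x)&=u^{k+1}+F(x)-F(\theta^{k+1})+4\lambda_k(x-\theta^{k+1}).\end{aligned}$$

Subtracting these at $x=\zeta^k$ gives $G^{k+1}(\zeta^k)=e^k+3\lambda_k(\zeta^k-\theta^{k+1})$. Hence $\|G^{k+1}(\zeta^k)\|_{\mathbb E}\le\varepsilon_k/4$. Lemma 3 for stage $k+1$ now yields

$$\|F(\zeta^k)-F(\zeta^{k+1})\|_{\mathbb E}\le\frac{\varepsilon_k}4,\qquad\|d_{k+1}(\zeta^k,\zeta^{k+1})\|_{\mathbb E}\le\sqrt{\kappa_{k+1}}\,\frac{\varepsilon_k}4.\tag{13}$$

Combine (12), the triangle inequality, Lemma 4 and (13). Since $\kappa_k=4\kappa_{k+1}$,

$$\varepsilon_{k+1}\le\kappa_{k+1}^{-1/2}\cdot2\cdot\frac{\sqrt{\kappa_k}\,\varepsilon_k}{16}+\frac{\varepsilon_k}4=\frac{\varepsilon_k}2.\tag{14}$$

The variance $\sigma^2$ does not appear in (14). It enters only at stage $0$, which is why no logarithm arises.

**The first stage.** Here $G^0(x)=F(x)+\lambda_0(x-\theta^0)$, so $\|G^0(\theta^*)\|\le\lambda_0D$. Lemma 3 gives

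$$\lambda_0\|\zeta^0-\theta^0\|=\|F(\zeta^0)\|\le\lambda_0D,\qquad s_0\le\sigma+\rho(\zeta^0,\theta^*)\le\sigma+\sqrt{\kappa_0}\,\lambda_0D.$$

Therefore $\varepsilon_0\le2\lambda_0D+2^{10}\sigma/\sqrt{bT_0}$.

**The output.** We use (2), (13), (14) and Lemma 4 with $\kappa_K=1$:

$$\|F(\hat\theta)\|_{\mathbb E}\le\|F(\zeta^0)\|+\sum_{k<K}\frac{\varepsilon_k}4+\frac{\varepsilon_K}{16}\le\lambda_0D+\varepsilon_0\le\frac{3LD}{4^K}+\frac{2^{10}\sigma}{\sqrt{bT_0}}.\tag{15}$$

**Counting rounds.** Let $t_j=\max\{48\cdot2^j,\,2^{19}4^j/b\}$, so that $2t_j\le t_{j+1}\le4t_j$. With parameter $K$, the method uses $2\sum_{j=0}^K\lceil t_j\rceil\le8t_K$ rounds. The maximality of $K$ gives $R<8t_{K+1}\le32t_K$.

It follows that $T_0\ge t_K>R/32$. It also follows that either $2^K>R/1536$ or $4^K>bR/2^{24}$. In both cases,

$$4^{-K}\le2^{24}\Big(\frac1{R^2}+\frac1{bR}\Big).$$

Substituting into (15) proves the theorem whenever some $K$ is admissible. Otherwise $R<2\lceil t_0\rceil\le2^{20}$, and $\|F(\theta^0)\|\le LD\le2^{40}LD/R^2$. ∎

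## E Lower bounds: proof of Theorem 5

It suffices to prove each of the three terms separately. Let $\theta^0=0$ and $n=bR$. We specify convex $L$-smooth functions $h_m$ and take $f_m(\theta,w)=h_m(\theta)+\frac12\|w\|^2$. One-dimensional examples are embedded in $\mathbb R^d$ through the first coordinate.

The constructions adapt standard ones: a rare informative sample (see, e.g., [22]), a two-point test, and a smoothed, randomly rotated Nemirovski function [28, 29].

### E.1 The term $L^2D^2/n^2$

Choose $\theta^*=\pm D$ with equal probability. With probability $p=1/(2n)$, a client has $h_m(\theta)=\frac L2(\theta-\theta^*)^2$. Otherwise it has $h_m=0$. The problem is overpersonalized, and $F(\theta)=pL(\theta-\theta^*)$.

With probability $(1-p)^n\ge\frac12$, all sampled clients have $h_m=0$. On this event, $\hat\theta$ is independent of the sign of $\theta^*$. Averaging over the sign gives

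$$\mathbb E\|F(\hat\theta)\|^2\ge\tfrac12p^2L^2D^2=\frac{L^2D^2}{8n^2}.$$

### E.2 The term $\min\{\sigma^2/n,L^2D^2\}$

Let $\sigma>0$ and $a=\min\{D,\sigma/(2L\sqrt n)\}$. Choose $\theta^*=\pm a$ with equal probability. Let $h_m(\theta)=\frac L2(\theta-\xi_m)^2$, where $\xi_m\sim\mathcal N(\theta^*,\sigma^2/L^2)$.

The two laws of the $n$ samples have Kullback–Leibler divergence $2nL^2a^2/\sigma^2\le\frac12$. By Pinsker's inequality, the minimum of their densities has integral at least $\frac12$. Moreover, $\frac12[(x-a)^2+(x+a)^2]\ge a^2$ for every $x$. Averaging over the sign gives

$$\mathbb E\|F(\hat\theta)\|^2\ge\frac{L^2a^2}2\ge\frac18\min\Big\{\frac{\sigma^2}n,\,L^2D^2\Big\}.$$

### E.3 The term $L^2D^2/R^4$

All clients will have the same loss, so the problem is overpersonalized. Put

$$N=R+1,\qquad\delta=\frac1{4N^{3/2}},\qquad\beta=\frac\delta4,\qquad\nu=\frac\delta{16}.$$

Let $u_1,\dots,u_N$ be a uniformly random orthonormal system in $\mathbb R^d$. For $r\le N$, define

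$$g_r(y)=\max\Big\{\|y\|-2,\ \max_{i\le r}\big(\langle u_i,y\rangle-i\delta\big)\Big\},\qquad\psi_r(x)=\min_y\Big\{g_r(y)+\frac{\|y-x\|^2}{2\beta}\Big\}.$$

Each $g_r$ is convex and $1$-Lipschitz. Its Moreau envelope $\psi_r$ is convex and $\frac1\beta$-smooth, and has the same minimizers. The minimizing $y$ satisfies $\nabla\psi_r(x)=(x-y)/\beta\in\partial g_r(y)$, and hence $\|y-x\|\le\beta$.

Evaluating $g_N$ at $-N^{-1/2}\sum_iu_i$ shows that $\min g_N\le-N^{-1/2}$. In particular, a minimizer $x^*$ has $\|x^*\|\le2$. We give the clients the loss $\psi_N$ and rescale at the end.

**Each round reveals one direction.** Call $x$ *$r$-blind* if $|\langle u_j,x\rangle|\le\nu\|x\|$ for all $j\ge r$. We claim that $\nabla\psi_N(x)=\nabla\psi_r(x)$ for such $x$. Let $\|y-x\|\le\beta$ and $j>r$.

- If $\|x\|\le4$, then $\langle u_j,y\rangle-j\delta\le\frac\delta2-(r+1)\delta\le\langle u_r,y\rangle-r\delta$.
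- If $\|x\|>4$, then $\langle u_j,y\rangle-j\delta\le\nu\|x\|+\beta\le\|x\|-\beta-2\le\|y\|-2$.

So $g_N=g_r$ on the ball of radius $\beta$ around $x$. This ball contains the minimizing points for both envelopes, which proves the claim.

Now consider a surrogate run in which round $r$ is answered with $\nabla\psi_r$. Regard the output as a query in round $N$. The queries of round $r$ then depend only on $u_1,\dots,u_{r-1}$ and the server's randomness. Given these, each $u_j$ with $j\ge r$ is uniform on the unit sphere of a subspace of dimension $d-r+1$. By Markov's inequality, each query $x$ of round $r$ satisfies

$$\Pr\big(|\langle u_j,x\rangle|>\nu\|x\|\big)\le\frac1{\nu^2(d-N)}.$$

Take $d\ge N+2JN^2/\nu^2$. By a union bound, with probability at least $\frac12$ every query of every round $r$ is $r$-blind. On this event, induction over the rounds shows that the true run coincides with the surrogate run. Its output $x$ is then $N$-blind.

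**An $N$-blind point has a large gradient.** Let $y$ be the minimizing point for $\psi_N(x)$. The subgradient inequality gives

$$\|\nabla\psi_N(x)\|\,\|y-x^*\|\ge g_N(y)-g_N(x^*).$$

- If $\|x\|\le4$, then $g_N(y)\ge-\frac\delta2-N\delta\ge-\frac1{2\sqrt N}$ and $\|y-x^*\|\le7$. Hence $\|\nabla\psi_N(x)\|\ge1/(14\sqrt N)$.
- If $\|x\|>4$, then $\|y\|\ge3$. Hence $\|\nabla\psi_N(x)\|\ge(\|y\|-2)/(\|y\|+2)\ge\frac15$.

Finally, take $h_m(\theta)=L\beta(D/2)^2\,\psi_N(2\theta/D)$. This function is $L$-smooth and has a minimizer of norm at most $D$. With probability at least $\frac12$,

$$\|F(\hat\theta)\|\ge\frac{L\beta D}{28\sqrt N}=\frac{LD}{448N^2}.$$

Some fixed choice of $u_1,\dots,u_N$ therefore gives $\mathbb E\|F(\hat\theta)\|^2\ge L^2D^2/\big(2\cdot448^2(R+1)^4\big)$. ∎
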